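# A Short Convergence Proof for Relaxed Modulus-Based Matrix Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Li and Agarwal showed that the relaxed modulus-based matrix splitting iteration solves the linear complementarity problem of an $H_+$-matrix $A$, provided that the relaxed splitting is an $H$-splitting and the diagonal parameter matrix $\Omega$ satisfies $\Omega\ge\operatorname{diag}(A)$. We prove this using only the triangle inequality, applied row by row, and the contraction principle. The proof also gives existence and uniqueness of the solution and an explicit rate. Their statement allows certain off-diagonal entries in $\Omega$ as well. We prove convergence in that case too, but show that the limit solves the complementarity problem for every right-hand side only if $\Omega$ is diagonal. The same estimate gives their AOR theorem, under the hypotheses used in their proof.

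**Keywords:** linear complementarity problem; modulus method; $H$-splitting; contraction

**MSC:** 90C33; 65F10

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ such that
$$z\ge0,\qquad w=Az+q\ge0,\qquad z^Tw=0. \tag{1}$$
Inequalities and absolute values are taken entrywise. See [1] for the theory and applications of this problem, and [2] for a recent survey of iterative methods.

Building on van Bokhoven's modulus algorithm [3], Bai [4] derived an iteration from the equation
$$(\Omega+M)x=Nx+(\Omega-A)|x|-\gamma q, \tag{2}$$
where $A=M-N$, $\gamma>0$ and $\Omega$ is a positive diagonal matrix. Wu, Li and Agarwal [5] subtract a matrix $R$ from both $M$ and $N$. Their main result [5, Theorem 3] assumes that $A$ is an $H_+$-matrix, that $\langle M-R\rangle-|N-R|$ is a nonsingular $M$-matrix, and that
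$$\omega_{ii}\ge a_{ii},\qquad 0\le\omega_{ij}\le\tfrac12\big(|m_{ij}-r_{ij}|+|n_{ij}-r_{ij}|-|a_{ij}|\big)\quad(i\ne j). \tag{3}$$
It concludes that the iteration converges to the unique solution of (1). For diagonal $\Omega$, this is the theorem of Zhang and Ren [6] applied to the splitting $A=(M-R)-(N-R)$. The off-diagonal bound with $R=0$ is attributed in [5] to Xu [7].

The proofs that we know for this theorem and its close variants have four stages:

1. Import a solution from the existence theory for $P$-matrices or $H_+$-matrices.
2. Show that the matrix to be inverted is an $H$-matrix.
3. Bound its inverse by Ostrowski's inequality $|X^{-1}|\le\langle X\rangle^{-1}$.
4. Show that the resulting nonnegative matrix has spectral radius below one.

The last stage is done with a positive test vector in [5], with regular splittings in [8, Theorem 4.4], and with diagonal scaling and Hu's bound [9] on $\|X^{-1}Y\|_\infty$ in [10].

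In this paper we dispense with all four stages. We do not solve the linear system for the new iterate. Instead, we treat its other components as further inputs to each row. The inputs then have total weight less than the diagonal coefficient. This one fact gives the nonsingularity of the system, the solvability of (1) and the convergence of the method.

The ingredients are classical. The entrywise comparison in Step 1 of our proof is of the kind used in [5,8,10], and the scaling argument in [10] is the closest to ours. Bounding old and new components together in a weighted maximum norm is the usual device for Gauss–Seidel and asynchronous iterations [11,12]. The use of a contraction to solve a modulus equation goes back to [3]. Our contribution is the shorter proof obtained by combining them.

The method of [5] is defined for diagonal $\Omega$, and there we prove the theorem in full. For nondiagonal $\Omega$ satisfying (3), we prove that the iteration still converges, but that for some $q$ its limit does not solve (1). That reading of the theorem is therefore false.

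Section 2 fixes notation, and Section 3 recalls the method. Section 4 contains the proof and its application to the AOR splitting. Section 5 gives two examples concerning the hypotheses. Sections 6 and 7 contain conclusions and a remark on inexact solves.

## 2. Preliminaries

The comparison matrix $\langle X\rangle$ of $X=(x_{ij})$ has diagonal entries $|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$. A *nonsingular $M$-matrix* has nonpositive off-diagonal entries and a nonnegative inverse. An *$H_+$-matrix* has a positive diagonal and a comparison matrix that is a nonsingular $M$-matrix. A splitting $A=F-G$ is an *$H$-splitting* if $\langle F\rangle-|G|$ is a nonsingular $M$-matrix.

We write $\mathbf 1$ for the vector of ones and $e_i$ for the $i$th unit vector. If $S^{-1}\ge0$, then $u=S^{-1}\mathbf 1>0$, since no row of $S^{-1}$ is zero. A vector $u>0$ defines the norm
$$\|x\|_u=\max_i |x_i|/u_i .$$

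The only theorem used in the main proof is the contraction principle. If $T:\mathbb R^n\to\mathbb R^n$ satisfies $\|Tx-Tx'\|\le\theta\|x-x'\|$ with $0\le\theta<1$, then $T$ has exactly one fixed point $x^*$, and $\|T^kx-x^*\|\le\theta^k\|x-x^*\|$ for all $x$ and $k$.

## 3. Relaxed Modulus-Based Matrix Splitting Method

Let $A=M-N$, let $R,\Omega\in\mathbb R^{n\times n}$, and let $\gamma>0$. Throughout, we put
$$F=M-R,\qquad G=N-R,\qquad P=\Omega+F,$$
so that $A=F-G$.

**Method 1** ([5]). *Starting from $x^{(0)}\in\mathbb R^n$, compute for $k=0,1,\dots$*
$$Px^{(k+1)}=Gx^{(k)}+(\Omega-A)|x^{(k)}|-\gamma q,\qquad z^{(k+1)}=\frac{|x^{(k+1)}|+x^{(k+1)}}{\gamma}. \tag{4}$$

The fixed points of this iteration are the solutions of (2). Their description is known [4,13], and we include its proof.

**Lemma 1.** *The substitution $z=(|x|+x)/\gamma$, $y=(|x|-x)/\gamma$ is a bijection from the solutions of (2) to those of*
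$$Az+q=\Omega y,\qquad z\ge0,\quad y\ge0,\quad z^Ty=0. \tag{5}$$
*If $\Omega$ is a positive diagonal matrix, then (5) is equivalent to (1), with $w=\Omega y$.*

**Proof.** The substitution maps $\mathbb R^n$ bijectively onto the pairs $z,y\ge0$ with $z^Ty=0$. Equation (2) rearranges to $A(|x|+x)+\gamma q=\Omega(|x|-x)$. A positive diagonal $\Omega$ preserves the sign of each component of $y$. $\square$

Write $A=D-B$ and $B=L+U$, where $D$ is diagonal, $L$ is strictly lower triangular and $U$ is strictly upper triangular. The *relaxed modulus-based AOR (RMAOR) method* is Method 1 with
$$M=(D-\beta L)/\alpha,\qquad N=M-A.$$
This is the normalization analyzed in the proof of [5, Theorem 4]. Formula (7) of [5] writes $\Omega$ and $R$ for our $\alpha\Omega$ and $\alpha R$.

## 4. Convergence Analysis

We replace (3) by the condition
$$\omega_{ii}\ge a_{ii},\qquad |\omega_{ij}|\le|f_{ij}|\quad(i\ne j). \tag{6}$$
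It follows from (3), because $|g_{ij}|-|a_{ij}|\le|f_{ij}|$.

**Theorem 1.** *Suppose that $A$ has a positive diagonal, that $S=\langle F\rangle-|G|$ is a nonsingular $M$-matrix, and that (6) holds. Put*
$$u=S^{-1}\mathbf 1,\qquad \theta=1-\frac{2}{\max_i p_{ii}u_i}.$$
*Then $0\le\theta<1$, the matrix $P$ is nonsingular, (2) has a unique solution $x^*$, and for every $x^{(0)}$,*
$$\|x^{(k)}-x^*\|_u\le\theta^k\|x^{(0)}-x^*\|_u .$$
*If $\Omega$ is diagonal, then LCP$(q,A)$ has a unique solution $z^*$, and $z^{(k)}\to z^*$.*

**Proof.** *Step 1: the weights in a row.* Since $Su=\mathbf 1$ and $u>0$, we have $s_{ii}=|f_{ii}|-|g_{ii}|>0$. Thus $f_{ii}$ has the sign of $f_{ii}-g_{ii}=a_{ii}$, which is positive. Define
$$c_{ii}=|g_{ii}|+|\omega_{ii}-a_{ii}|,\qquad c_{ij}=|p_{ij}|+|g_{ij}|+|\omega_{ij}-a_{ij}|\quad(i\neq j).$$
By $A=F-G$, condition (6) and the identity $|a+b|+|a-b|=2\max\{|a|,|b|\}$,
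$$\begin{aligned}
c_{ii}&\le\omega_{ii}-f_{ii}+2|g_{ii}|=p_{ii}-2s_{ii},\\
c_{ij}&\le|\omega_{ij}+f_{ij}|+|\omega_{ij}-f_{ij}|+2|g_{ij}|=-2s_{ij}.
\end{aligned} \tag{7}$$
Multiplying by $u_j$ and summing gives $0\le\sum_jc_{ij}u_j\le p_{ii}u_i-2$. Hence $p_{ii}>0$, $0\le\theta<1$, and $\sum_jc_{ij}u_j\le\theta p_{ii}u_i$.

*Step 2: the estimate.* Suppose that
$$Pv=Gd+(\Omega-A)h,\qquad |h|\le|d|,$$
and let $t=\max\{\|d\|_u,\|v\|_u\}$. In row $i$, keep $p_{ii}v_i$ on the left and move the other terms to the right. Each of $|v_j|,|d_j|,|h_j|$ is at most $tu_j$, so
$$p_{ii}|v_i|\le t\sum_jc_{ij}u_j\le\theta t\,p_{ii}u_i. \tag{8}$$
Thus $\|v\|_u\le\theta\max\{\|d\|_u,\|v\|_u\}$. Since $\theta<1$, this forces $\|v\|_u\le\theta\|d\|_u$.

*Step 3: conclusion.* Taking $d=h=0$ shows that $P$ is nonsingular, so (4) defines a map $T:x^{(k)}\mapsto x^{(k+1)}$. Taking $d=x-x'$, $h=|x|-|x'|$ and $v=Tx-Tx'$ shows that $T$ is a contraction with constant $\theta$. The contraction principle gives $x^*$ and the error bound. If $\Omega$ is diagonal, its diagonal is positive by (6), and Lemma 1 gives the last assertion. $\square$

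For diagonal $\Omega$, Theorem 1 contains [5, Theorem 3] and its Corollaries 4–6. For any other $\Omega$ satisfying (6), the limit solves (5) but need not solve (1).

**Corollary 1.** *Under the hypotheses of Theorem 1, the limit of $z^{(k)}$ solves LCP$(q,A)$ for every $q$ if and only if $\Omega$ is diagonal.*

**Proof.** Sufficiency is part of Theorem 1. Suppose that $\omega_{ij}\ne0$ for some $i\ne j$, and take $q=\Omega e_j-Ae_i$. Then $(z,y)=(e_i,e_j)$ solves (5), so $z^{(k)}\to e_i$ by Lemma 1 and Theorem 1. However, $e_i^T(Ae_i+q)=\omega_{ij}\ne0$. $\square$

After (7), the proof of Theorem 1 uses nothing about $S$ except $Su=\mathbf 1$ with $u>0$. A different choice of $S$ gives the AOR theorem. Below, $\rho(\cdot)$ denotes the spectral radius.

**Theorem 2.** *Suppose that $A$ has a positive diagonal and that $\Omega\ge D$ is diagonal. Let $R$ have a nonpositive diagonal and off-diagonal part $R_0$. If $\alpha>0$, $\beta\ge0$ and*
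$$\max\{\alpha,\beta\}\,\rho\big(D^{-1}(|B|+|R_0|)\big)<\min\{1,\alpha\},$$
*then the RMAOR method is well defined and converges from every $x^{(0)}$ to the unique solution of LCP$(q,A)$.*

**Proof.** Put $\mu=\min\{1,\alpha\}$, $\nu=\max\{\alpha,\beta\}$ and
$$S=\frac1\alpha\big(\mu D-\nu(|B|+|R_0|)\big).$$
The Neumann series gives $S^{-1}\ge0$, so $u=S^{-1}\mathbf 1>0$. It remains to check the bounds $c_{ii}\le p_{ii}-2s_{ii}$ and $c_{ij}\le-2s_{ij}$ of (7).

Since $f_{ii}\ge a_{ii}/\alpha$,
$$p_{ii}-c_{ii}=f_{ii}+a_{ii}-|f_{ii}-a_{ii}|=2\min\{f_{ii},a_{ii}\}\ge2s_{ii}.$$
For $i\ne j$ we have $m_{ij}=-\tau b_{ij}$ and $n_{ij}=(1-\tau)b_{ij}$, where $\tau=\beta/\alpha$ if $i>j$ and $\tau=0$ if $i<j$. Therefore
$$c_{ij}\le(\tau+|1-\tau|+1)|b_{ij}|+2|r_{ij}|=2\max\{1,\tau\}|b_{ij}|+2|r_{ij}|\le-2s_{ij}.\qquad\square$$

For lower triangular $R$, this is [5, Theorem 4] with the hypotheses used in its proof. The printed statement has $\rho(D^{-1}|B|+|R_0|)$ and omits $\beta\ge0$. Example 2 shows that both corrections are needed.

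## 5. Examples

Both examples take $\gamma=2$ and can be checked by hand.

**Example 1.** Let $A=I$, $R=0$ and
$$M=\Omega=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad N=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix}.$$
Then $\langle M\rangle-|N|$ is a nonsingular $M$-matrix, and (3) holds. The fixed point is $x^*=(-1,1)^T$, so $z^{(k)}\to(0,1)^T$. The solution of LCP$(q,A)$ is $z^*=0$. Thus the failure in Corollary 1 occurs within the range (3).

**Example 2.** Let
$$A=\frac14\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad q=-\frac34\mathbf 1,\qquad \Omega=D,\qquad\alpha=1.$$
Take either $\beta=-3$ and $R=0$, or $\beta=0$ and $R=-\frac34e_2e_1^T$. The values of $\rho(D^{-1}|B|+|R_0|)$ are $1/2$ and $\sqrt{5/8}$, respectively, so both choices satisfy the printed hypotheses of [5, Theorem 4]. In both cases, for $x^{(k)}\ge0$, iteration (4) reads
$$\begin{pmatrix}1&0\\3/4&1\end{pmatrix}x^{(k+1)}=\begin{pmatrix}0&1/2\\5/4&0\end{pmatrix}x^{(k)}+\frac32\mathbf 1 .$$
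Started at $(4,1)^T$, it alternates between $(4,1)^T$ and $(2,5)^T$.

## 6. Conclusions

For an $H$-splitting of a matrix with positive diagonal, and for diagonal $\Omega\ge D$, the convergence of Method 1 and the unique solvability of the LCP both follow from the row estimate (8). The proof needs no comparison theorem for matrices, no bound on an inverse, no spectral radius and no prior existence theorem. The same estimate covers the RMAOR method under the hypotheses of Theorem 2. It also covers nondiagonal $\Omega$ satisfying (6), where the problem actually solved is (5).

## 7. Discussion

Estimate (8) concerns one row at a time, so it does not require the system in (4) to be solved exactly. Under the hypotheses of either theorem, start from $x^{(k)}$ and repeatedly overwrite one component by the value that satisfies its row of that system. Keep the right-hand side fixed, and update every component at least once.

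With $t=\|x^{(k)}-x^*\|_u$, induction on the updates and (8) show that each overwritten component lies within $\theta tu_i$ of $x_i^*$. Hence any positive number of inner Gauss–Seidel sweeps retains the bound with the same $\theta$. Two-stage modulus methods were studied by Bai and Zhang [14]. Here this variant needs no separate analysis.
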